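# A short proof of the Garfinkle–Hillar stability theorem for sparse dictionaries

Claude

*Autonomous unpublished manuscript*

**Garfinkle and Hillar showed that enough sparse combinations in general position determine a dictionary, up to an error linear in small noise. They assume that the supports form a regular hypergraph with the singleton intersection property, and that the dictionary is injective on each union of two supports. We prove their theorem with one double count and elementary linear algebra, and with a constant no larger than the original. As in the original, code recovery also requires the spark condition, and a competing dictionary with moderately many extra columns recovers a specified number of the true ones. For such oversized competitors, two details of the original statement are false. We give counterexamples and prove the corrected statement.**

Sparse coding, dictionary learning, identifiability, stability, double counting

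Sparse coding explains each signal in a dataset as a combination of a few columns of one matrix, the dictionary. Since dictionaries fitted to natural images were found to resemble cortical receptive fields (1), learned columns have often been read as features of the data. This reading presumes that all dictionaries fitting the data have nearly the same columns.

Noiseless uniqueness was studied in (2, 3), and Hillar and Sommer (4) proved it without any independence assumption on the competing dictionary. Garfinkle and Hillar (5, 6) then allowed noise, few distinct supports, and a competitor of a different size. Recent work on sparse autoencoders (7, 8) gives related guarantees, but imposes restricted isometry conditions on the learned dictionary, which (5) does not.

To fix the setting, let $\mathbf A$ be a real $n\times m$ matrix with columns $\mathbf A_j$. Let $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^m$ be *$k$-sparse*, meaning that each has at most $k$ nonzero entries.

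**Problem 1.** *Suppose that $\mathbf B\in\mathbb R^{n\times\bar m}$ and $k$-sparse $\bar{\mathbf x}_1,\dots,\bar{\mathbf x}_N\in\mathbb R^{\bar m}$ satisfy*

$$\|\mathbf A\mathbf x_i-\mathbf B\bar{\mathbf x}_i\|_2\le\varepsilon\quad\text{for all } i. \tag{1}$$

*After reordering and rescaling, how close must $\mathbf B$ and the $\bar{\mathbf x}_i$ be to $\mathbf A$ and the $\mathbf x_i$?*

The answer in (5, Thm. 1) is proved by matching each support of the data with $k$ columns of $\mathbf B$ and intersecting the matched subspaces. The intersections are controlled by two cited results on the gap between subspaces and a convergence theorem for alternating projections. An iterated pigeonhole argument then extracts columns one at a time, reducing the theorem to a separately proved case $k=1$. The revised version (6) also relies on these three results and on the case $k=1$.

We keep the matching step, which goes back to (4), and the idea of intersecting. We then ask how many supports a single column of $\mathbf B$ can serve. If every vertex lies in $r$ supports, the answer is at most $r$, and a column serving exactly $r$ is nearly parallel to a column of $\mathbf A$. One count shows that enough columns serve exactly $r$. This treats all $k$ at once and uses none of the three cited results.

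Sec. 1 states the theorem, Sec. 2 proves it, and Sec. 3 discusses the argument. The Appendix compares constants and gives the counterexamples.

> **Significance Statement.** A learned dictionary is informative only if other dictionaries that fit the data agree with it. For a nondegenerate dictionary, small noise, and enough data on a suitable regular family of supports, this agreement follows from counting how often each learned column is used.

## 1. Results

Write $[m]=\{1,\dots,m\}$, and let $E$ be a nonempty family of $k$-element subsets of $[m]$.

**Definition 1.** *The **star** of $j\in[m]$ is $H(j)=\{S\in E: j\in S\}$. The family $E$ is **$r$-regular** if $|H(j)|=r$ for all $j$. It has the **singleton intersection property (SIP)** if $\cap H(j)=\{j\}$ for all $j$.*

For an index set $S$, let $\mathbf A_S$ be the corresponding column submatrix and $\mathcal A_S$ its column span, with $\mathcal A_\emptyset=\{\mathbf 0\}$. We use the same notation for $\mathbf B$, and write $\mathbf x^S$ for a subvector. As in (5), set

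$$L_s(\mathbf M):=\min\left\{\frac{\|\mathbf M\mathbf w\|_2}{\sqrt s\,\|\mathbf w\|_2}:\ \mathbf w\neq\mathbf 0\text{ is } s\text{-sparse}\right\}.$$

Define $L_E(\mathbf M)$ by the same formula with $s=2k$, allowing only vectors supported in $S\cup S'$ for some $S,S'\in E$. The *spark condition* is $L_{2k}(\mathbf A)>0$. By Cauchy–Schwarz, if $L$ is any of these quantities and $\mathbf w$ is allowed in its definition, then

$$\|\mathbf M\mathbf w\|_2\ge L\,\|\mathbf w\|_1. \tag{2}$$

Put $a:=\max_j\|\mathbf A_j\|_2$, and note that $L_2(\mathbf A)\le a$. Vectors supported in a common $k$-set are in *general linear position* if any $k$ of them are linearly independent.

**Theorem 1.** *Let $E$ be $r$-regular with the SIP, let $L_E(\mathbf A)>0$, and fix an integer $m_{\max}\ge k$. Suppose that for each $S\in E$, the $k$-sparse codes $\mathbf x_i$ include more than $(k-1)\binom{m_{\max}}{k}$ vectors supported in $S$ and in general linear position. Then the constant $C>0$ of Eq. (7) has the following property.*

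*Let $\varepsilon<a/C$, and let $\mathbf B$ and the $k$-sparse $\bar{\mathbf x}_i$ satisfy Eq. (1) with $\bar m\le m_{\max}$.*

**(a)** *We have $\bar m\ge m$. If $p:=\bar m-r(\bar m-m)$ is positive, there are $J\subseteq[m]$ and $\bar J\subseteq[\bar m]$ of size $p$, a permutation matrix $\mathbf P$, and an invertible diagonal matrix $\mathbf D$ such that, indexing the columns of $\mathbf B_{\bar J}\mathbf{PD}$ by $J$,*

$$\|\mathbf A_j-(\mathbf B_{\bar J}\mathbf{PD})_j\|_2\le C\varepsilon\quad\text{for all } j\in J. \tag{3}$$

**(b)** *If $p>0$ and also $\varepsilon<L_{2k}(\mathbf A)/C$, then $L_{2k}(\mathbf B_{\bar J}\mathbf{PD})\ge L_{2k}(\mathbf A)-C\varepsilon$, and for all $i\in[N]$,*

$$\|\mathbf x_i^J-\mathbf D^{-1}\mathbf P^\top\bar{\mathbf x}_i^{\bar J}\|_1\le\frac{(1+C\|\mathbf x_i^J\|_1)\,\varepsilon+\tau_i}{L_{2k}(\mathbf A)-C\varepsilon}. \tag{4}$$

*Here $\tau_i:=\|\mathbf B\bar{\mathbf x}_i-\mathbf B_{\bar J}\bar{\mathbf x}_i^{\bar J}\|_2$. It vanishes whenever $\bar{\mathbf x}_i$ is supported in $\bar J$, and so for every $i$ when $\bar m=m$.*

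The theorem remains true if $C$ is increased. The next result therefore shows that it holds with the constant $C_1$ of (5), throughout the range $\varepsilon<L_2(\mathbf A)/C_1$ considered there.

**Proposition 1.** *Under the hypotheses of Thm. 1, $C\le C_1$, where $C_1$ is the constant of (5, Eq. 16).*

With $m_{\max}=m$, we obtain exactly the assertions of (5, Thm. 1) for $\bar m\le m$. For $\bar m>m$, the condition $p>0$ is the original condition $\bar m<mr/(r-1)$, and our statement differs from the printed one in two places.

- The sample count is $(k-1)\binom{\bar m}{k}$, on taking $m_{\max}=\bar m$. The statement in (5) has $\binom mk$, although its proof and the revised statement in (6) use $\binom{\bar m}{k}$.
- Eq. (4) contains $\tau_i$, the contribution of the unmatched columns of $\mathbf B$. This term is absent from (5).

Undoing either change makes the statement false, whatever the constant (Examples 1 and 2).

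## 2. Proof of Theorem 1

We first deduce code recovery from dictionary recovery. This is the computation of (5), keeping track of the unmatched columns.

*Proof of (b), given (a).* Form $\tilde{\mathbf A}$ from $\mathbf A$ by replacing $\mathbf A_J$ with $\mathbf B_{\bar J}\mathbf{PD}$. By Eq. (3), every $\mathbf w$ satisfies $\|(\tilde{\mathbf A}-\mathbf A)\mathbf w\|_2\le C\varepsilon\|\mathbf w^J\|_1$. For $2k$-sparse $\mathbf w$, this is at most $C\varepsilon\sqrt{2k}\,\|\mathbf w\|_2$, so

$$L_{2k}(\mathbf B_{\bar J}\mathbf{PD})\ge L_{2k}(\tilde{\mathbf A})\ge L_{2k}(\mathbf A)-C\varepsilon .$$

Let $\mathbf z\in\mathbb R^m$ equal $\mathbf D^{-1}\mathbf P^\top\bar{\mathbf x}_i^{\bar J}$ on $J$ and zero elsewhere. Then $\mathbf z$ is $k$-sparse and $\tilde{\mathbf A}\mathbf z=\mathbf B_{\bar J}\bar{\mathbf x}_i^{\bar J}$. By Eq. (2),

$$L_{2k}(\tilde{\mathbf A})\|\mathbf x_i-\mathbf z\|_1\le\|\tilde{\mathbf A}\mathbf x_i-\tilde{\mathbf A}\mathbf z\|_2\le C\varepsilon\|\mathbf x_i^J\|_1+\varepsilon+\tau_i,$$

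which gives Eq. (4). ∎

Part (a) needs two facts about Euclidean distance. The first is that for nonzero vectors $\mathbf u$ and $\mathbf v$,

$$\frac{\operatorname{dist}(\mathbf u,\mathbb R\mathbf v)}{\|\mathbf u\|_2}=\frac{\operatorname{dist}(\mathbf v,\mathbb R\mathbf u)}{\|\mathbf v\|_2}, \tag{5}$$

because both sides are the sine of the angle between them. The second is an instance of what is known as linear regularity (9). For coordinate spans, it follows by comparing coefficients.

**Lemma 1.** *Suppose $L_E(\mathbf A)>0$. For $\kappa=1+2ka/L_E(\mathbf A)$, all nonempty $F\subseteq E$, and all $\mathbf y\in\mathbb R^n$,*

$$\operatorname{dist}(\mathbf y,\mathcal A_{\cap F})\le\kappa\max_{S\in F}\operatorname{dist}(\mathbf y,\mathcal A_S). \tag{6}$$

*Proof.* Call the maximum $t$. For each $S\in F$, choose $\mathbf w_S$ supported in $S$ with $\|\mathbf y-\mathbf A\mathbf w_S\|_2\le t$, and fix $T\in F$. By Eq. (2), $\|\mathbf w_T-\mathbf w_S\|_1\le 2t/L_E(\mathbf A)$. Each index in $T\setminus\cap F$ is missing from some $S\in F$, so the entry of $\mathbf w_T$ there has magnitude at most $2t/L_E(\mathbf A)$. Zeroing these at most $k$ entries moves $\mathbf A\mathbf w_T$ into $\mathcal A_{\cap F}$, through a distance of at most $2kat/L_E(\mathbf A)$. ∎

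From now on, $\kappa$ is the least number $\ge1$ for which Eq. (6) holds for all $F$ and $\mathbf y$. Let $I(S)$ index the codes in general linear position that the theorem provides for $S$, and let $\mathbf X_{I(S)}$ have them as columns. Define

$$\lambda:=\min_{S\in E}L_k(\mathbf A\mathbf X_{I(S)}),\qquad C:=\frac{\kappa a}{\lambda}. \tag{7}$$

Here $\lambda>0$, since any $k$ columns of $\mathbf X_{I(S)}$ are independent and $\mathbf A_S$ is injective.

*Proof of (a).* Put $\delta:=\varepsilon/\lambda$. The hypothesis $\varepsilon<a/C$ says that $\kappa\delta<1$, so also $\delta<1$.

**Matching supports.** Fix $S\in E$. Each $\bar{\mathbf x}_i$ is supported in one of the $\binom{m_{\max}}k$ subsets of $[m_{\max}]$ of size $k$. By the pigeonhole principle, there is a set $K\subseteq I(S)$ of $k$ indices whose codes $\bar{\mathbf x}_i$ are all supported in one set $\pi(S)\subseteq[\bar m]$ of size at most $k$. For nonzero $\mathbf c\in\mathbb R^K$, let

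$$\mathbf u=\sum_{i\in K}c_i\mathbf A\mathbf x_i\in\mathcal A_S,\qquad \mathbf v=\sum_{i\in K}c_i\mathbf B\bar{\mathbf x}_i\in\mathcal B_{\pi(S)}.$$

By Eqs. (1) and (2),

$$\|\mathbf u-\mathbf v\|_2\le\varepsilon\|\mathbf c\|_1\le\delta\|\mathbf u\|_2<\|\mathbf u\|_2,$$

so $\mathbf v\ne\mathbf 0$. The $k$ vectors $\mathbf B\bar{\mathbf x}_i$, $i\in K$, are thus independent. Hence $|\pi(S)|=k$, the columns of $\mathbf B_{\pi(S)}$ are independent, and every nonzero vector of $\mathcal B_{\pi(S)}$ arises as such a $\mathbf v$. By Eq. (5), it satisfies $\operatorname{dist}(\mathbf v,\mathcal A_S)\le\delta\|\mathbf v\|_2$. Eq. (6) now gives, for every nonempty $F\subseteq E$,

$$\mathbf 0\ne\mathbf v\in\bigcap_{S\in F}\mathcal B_{\pi(S)}\quad\Longrightarrow\quad\operatorname{dist}(\mathbf v,\mathcal A_{\cap F})\le\kappa\delta\|\mathbf v\|_2<\|\mathbf v\|_2. \tag{8}$$

**Counting.** For $\ell\in[\bar m]$, let $F_\ell:=\{S\in E:\ell\in\pi(S)\}$ be the family of supports served by column $\ell$. If $F_\ell$ is nonempty, then $\mathbf B_\ell\neq\mathbf 0$, and Eq. (8) with $\mathbf v=\mathbf B_\ell$ shows that $\cap F_\ell\neq\emptyset$. So $F_\ell$ lies in a star, and $|F_\ell|\le r$.

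Call $\ell$ *full* if $|F_\ell|=r$, in which case $F_\ell$ is an entire star. If $q$ indices are full, then

$$mr=k|E|=\sum_{S\in E}|\pi(S)|=\sum_{\ell=1}^{\bar m}|F_\ell|\le(r-1)\bar m+q .$$

Since $q\le\bar m$, we get $\bar m\ge m$. Rearranging gives $q\ge p$.

**Recovering columns.** Let $\ell$ be full, with $F_\ell=H(j)$. By the SIP, $\mathcal A_{\cap F_\ell}=\mathbb R\mathbf A_j$. Eqs. (8) and (5) provide a scalar $d_j$ with

$$\|\mathbf A_j-d_j\mathbf B_\ell\|_2\le\kappa\delta\|\mathbf A_j\|_2\le C\varepsilon,$$

and $d_j\ne0$ because $\kappa\delta<1$.

No other index $\ell'$ has $F_{\ell'}=H(j)$. Otherwise $\mathbf B_\ell$ and $\mathbf B_{\ell'}$ would span a plane lying in $\mathcal B_{\pi(S)}$ for every $S\in H(j)$. That plane contains a nonzero vector orthogonal to $\mathbf A_j$, contrary to Eq. (8).

Finally, let $\bar J$ consist of any $p$ full indices, and let $J$ consist of the $p$ distinct vertices $j$ paired with them. Let $\mathbf P$ record the pairing and set $\mathbf D=\operatorname{diag}(d_j)_{j\in J}$. This proves Eq. (3). ∎

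## 3. Discussion

Each hypothesis has one role in the proof of dictionary recovery. The samples match every support with $k$ columns of $\mathbf B$. Injectivity on pairs of supports confines the supports served by one column to a star. Regularity forces at least $p$ columns to fill their stars, and the SIP turns a full star into a single column of $\mathbf A$.

Eq. (8) corresponds to (5, Eq. 26), and the pairs $(\ell,S)$ that we count also appear in (5, Lem. 4). Two changes shorten the argument. Sorting these pairs by column makes iterated extraction unnecessary. Working with individual vectors reduces the theory of gaps between subspaces to Eq. (5).

The proof also gives the explicit bound

$$C\le\frac a\lambda\left(1+\frac{2ka}{L_E(\mathbf A)}\right),$$

which has neither the factor $2^{|E|}$ nor the products of sines that occur in $C_1$. The number of samples is unchanged, and we do not address whether it can be reduced.

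## 4. Appendix

Nothing below is used in Sec. 2. Angles between subspaces appear only because $C_1$ is defined through them.

For subspaces $U$ and $W$, the Friedrichs angle $\theta(U,W)\in(0,\pi/2]$ is defined by $\cos\theta=\max|\langle\mathbf u,\mathbf w\rangle|$. The maximum is over $\mathbf u\in U$ and $\mathbf w\in W$ that have norm at most one and are orthogonal to $U\cap W$. For nonempty $F\subseteq E$, put

$$s(F):=\max\prod_{i=1}^{|F|-1}\sin\theta\Big(V_i,\bigcap_{j>i}V_j\Big),\qquad\rho(F):=1-\sqrt{1-s(F)^2},$$

where the maximum is over orderings $V_1,V_2,\dots$ of the spaces $\mathcal A_S$, $S\in F$. The constant of (5) is

$$C_1=\frac{2^{|E|}\,a}{\lambda\,\min_F\rho(F)}.$$

There $I(S)$ indexes all codes supported in $S$, which can only decrease $\lambda$ and so increase $C_1$.

*Proof of Prop. 1.* We start with a standard inequality for two subspaces:

$$\sin\theta(U,W)\operatorname{dist}(\mathbf y,U\cap W)\le\operatorname{dist}(\mathbf y,U)+\operatorname{dist}(\mathbf y,W).$$

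To prove it, we may take $\mathbf y$ to be a unit vector orthogonal to $U\cap W$. Its projections $\mathbf u$ and $\mathbf w$ onto $U$ and $W$ are then orthogonal to $U\cap W$ too. The right side is $\sin\alpha+\sin\beta$, where $\alpha,\beta\in[0,\pi/2]$ are the angles from $\mathbf y$ to $U$ and $W$. If $\alpha+\beta\ge\pi/2$, this sum is at least $\sin\alpha+\cos\alpha\ge1$. Otherwise $\mathbf u$ and $\mathbf w$ are nonzero and $\theta\le\angle(\mathbf u,\mathbf w)\le\alpha+\beta$, so $\sin\theta\le\sin\alpha+\sin\beta$.

Lem. 1 implies $\bigcap_{S\in F}\mathcal A_S=\mathcal A_{\cap F}$. Applying the inequality repeatedly along the best ordering therefore gives

$$s(F)\operatorname{dist}(\mathbf y,\mathcal A_{\cap F})\le\sum_{S\in F}\operatorname{dist}(\mathbf y,\mathcal A_S).$$

Any $r+1$ members of $E$ have empty intersection, so Eq. (6) for families of size $r+1$ implies it for all larger ones. Since $\rho\le s^2\le s$ and $r+1\le2^{|E|}$,

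$$\kappa\le\frac{r+1}{\min_{|F|\le r+1}s(F)}\le\frac{2^{|E|}}{\min_F\rho(F)}. \tag{9}$$

Multiplying by $a/\lambda$ gives $C\le C_1$. ∎

In the first two examples, $\mathbf A$ is the $3\times3$ identity, $E$ consists of the three pairs in $[3]$, $\bar m=4$, and $\varepsilon=0$. Thus $k=r=p=2$.

**Example 1 (the sample count).** Let $\mathbf B$ have columns $(1,t,t^2)^\top$ for $t=1,2,3,4$. The span of columns $s$ and $t$ contains

$$(0,1,s+t)^\top,\qquad(1,0,-st)^\top,\qquad(s+t,st,0)^\top.$$

The pairs $\{1,2\},\{1,3\},\{1,4\},\{2,4\}$ thus give four pairwise nonparallel vectors in each coordinate plane, all with 2-sparse codes in $\mathbf B$. Four exceeds $(k-1)\binom mk=3$. Yet no column of $\mathbf B$ is parallel to a column of $\mathbf A$, so Eq. (3) fails.

**Example 2 (the term $\tau_i$).** Let $\mathbf B=[\mathbf e_1,\ \mathbf e_2,\ \mathbf e_1+\mathbf e_3,\ \mathbf e_2+\mathbf e_3]$. Each coordinate plane is spanned by two columns of $\mathbf B$, so Eq. (1) can be met for any number of samples. Eq. (3) forces $J=\bar J=\{1,2\}$ and $\mathbf P=\mathbf D=\mathbf I$. For the sample $\mathbf x_i=\mathbf e_1+\mathbf e_3$, coded by the third column of $\mathbf B$ alone, the left side of Eq. (4) is $1$. Without $\tau_i$, the right side would be $0$.

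**Example 3 (the constant in the revised version).** In (6), the factor $2^{|E|}$ is lowered to $r+1$, as Eq. (9) also permits. But $\rho(F)$ is there minimized only over $|F|=r+1$, and the smaller families cannot be dropped.

Let $E$ consist of the rows and columns of a $3\times3$ grid, so that $r=2$. Index the standard basis of $\mathbb R^9$ by the cells, and put $\mathbf w=\mathbf e_{12}+\mathbf e_{13}$. For $t>0$, let $\mathbf A$ be the identity except that $\mathbf A_{31}=\mathbf w-\mathbf e_{21}+t\,\mathbf e_{31}$. Let $\mathbf B$ equal $\mathbf A$ except that $\mathbf B_{11}=\mathbf e_{11}+\mathbf w$.

Every support other than the first grid column has the same span in $\mathbf A$ and $\mathbf B$. For that column, $\mathbf B_{11}-\mathbf B_{21}-\mathbf B_{31}=\mathbf A_{11}-t\,\mathbf e_{31}$. So any fixed codes on these supports satisfy Eq. (1) with $\varepsilon=O(t)$. However, $\mathbf A_{11}$ is at distance at least $\sqrt{2/3}$ from every multiple of a column of $\mathbf B$.

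Any three supports include two disjoint ones, and the six corresponding columns of $\mathbf A$ remain independent at $t=0$. Ordering these two supports last shows that $\min_{|F|=3}\rho(F)$ stays bounded away from zero as $t\to0$, as do $\lambda$ and $L_2(\mathbf A)$. A constant built only from families of size three is therefore bounded, and Eq. (3) fails with it for small $t$.
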